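# Counting Cycles of Every Length with Adaptive Node Identifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph Neural Networks (GNNs) that provably count cycles either stop at a small length or have a cost whose exponent grows with the length. Giving one identifier to a root node is cheap, but it counts closed walks rather than cycles. We show that this obstacle disappears once an arbitrarily small relative error is allowed. We propose I$^\star$-GNNs, which decide during message passing which nodes need identifiers. For every $k$ and $\varepsilon$, one deterministic and exactly permutation equivariant I$^\star$-GNN returns the number of $k$-cycles through every node of every graph within a factor $1\pm\varepsilon$. Its cost is that of a single-identifier Subgraph MPNN times $k^{O(k)}/\varepsilon$, with no assumption on degrees. The construction applies to any pattern, and we prove matching lower bounds for GNNs on node tuples of any order and depth. For every connected pattern $H$ and fixed $\varepsilon$, the optimal cost on $N$-node graphs is $\Theta(N^{\mathrm{tw}(H)+1})$, where $\mathrm{tw}$ is treewidth. For every tree other than a star, the optimal cost on graphs of size $M\ge\varepsilon^{-2}$ is $\Theta(M/\varepsilon)$.

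## 1 Introduction

Cycles and other small substructures carry much of the information in molecules and networks. Message Passing Neural Networks (MPNNs) cannot count cycles (Chen et al., 2020), and substructure counting has become a standard test for stronger GNNs.

Identifiers are the simplest remedy. You et al. (2021) argued that an MPNN with one marked root counts cycles of every length. Huang et al. (2023) pointed out that this argument counts walks, which may revisit a node. They proved that such Subgraph MPNNs stop at length 4 at node level, and proposed I$^2$-GNNs, which use a second identifier and count 6-cycles. Distance-restricted models reach length 7 (Zhou et al., 2023). This progression cannot stay cheap, because exact counting of $k$-cycles requires Weisfeiler-Leman (WL) dimension $\Theta(k)$ (Curticapean et al., 2017; Neuen, 2024).

Learning tasks rarely need every digit of a count, but approximation has obstacles of its own. No fixed level of the WL hierarchy can even tell zero from nonzero for all cycle lengths. The classical approximation algorithms rely on random colors or on an ordering of the nodes, so they may give different answers on isomorphic inputs. This leaves the question behind this line of work open: *can an equivariant GNN approximate the number of cycles of any length at the price of counting walks?*

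**Main contributions.** We answer this question affirmatively and determine the optimal exponent for every connected pattern.

- We propose I$^\star$-GNNs. They convert any sum-product computation that counts walks or homomorphisms into one that counts only the injective ones, within relative error $\varepsilon$. The conversion is deterministic and equivariant. Its overhead is linear in $1/\varepsilon$ and independent of the graph (Theorem 4.1).
- In particular, cycles of every fixed length can be approximately counted at the cost of a Subgraph MPNN, and also at a cost subquadratic in the size of the graph. Paths and trees need only linear cost, even when degrees are unbounded (Theorems 4.2 and 4.3).
- We prove unconditional lower bounds for all GNNs that operate on node tuples. They show that the exponent $\mathrm{tw}(H)+1$ is optimal for every connected $H$, and that the factor $1/\varepsilon$ is optimal for every tree other than a star (Theorems 3.2 and 3.3).

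| Pattern | Cost of exact counting | Cost with relative error $\varepsilon$ |
|---|---|---|
| $k$-cycle | $N^{\Theta(k)}$ | $\Theta(N^3)$, and $O(M^{2-1/\lceil k/2\rceil})$ |
| Path with $k\ge4$ nodes | $N^{\Theta(k)}$ | $\Theta(M/\varepsilon)$ for $M\ge\varepsilon^{-2}$ |
| Connected $H$ | $\Omega(N^{\mathrm{hdtw}(H)+1})$ | $\Theta(N^{\mathrm{tw}(H)+1})$ |

*Table 1: Costs for a fixed pattern. In the first and last rows $\varepsilon$ is also fixed. Notation is defined in Section 2.*

## 2 Preliminaries

Let $G=(V,E)$ be a simple undirected graph with $N=|V|$ nodes and size $M=|V|+|E|$. The neighbors of node $i$ are denoted $N(i)$.

A *pattern* is a connected graph $H$ with $k\ge2$ nodes and a root $a$. We write $\mathrm{hom}(H,G)$ and $\mathrm{inj}(H,G)$ for the numbers of homomorphisms and injective homomorphisms. The count $C(H,G)=\mathrm{inj}(H,G)/|\mathrm{Aut}(H)|$ is the number of copies of $H$, not necessarily induced. The node-level count $C(H,i,G)$ is the number of injective homomorphisms with $a\mapsto i$, divided by the number of automorphisms fixing $a$. For a cycle, this is the number of copies through $i$. The hereditary treewidth $\mathrm{hdtw}(H)$ is the largest treewidth of a homomorphic image of $H$.

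We use a tensor model in the style of Geerts and Reutter (2022), charging only for the entries that are used.

**Definition 2.1 (Tuple GNNs).** A tuple GNN computes a finite sequence of tensors $h:V^r\to\mathbb R^d$, where $r\ge0$ and $d$ may vary. It starts from the all-ones vector and the adjacency matrix. Each further tensor is obtained from earlier ones by an *update* or a *pooling*:

$$h(\mathbf u)=\Phi\big(\mathrm{eq}(\mathbf u),h_1(\pi_1\mathbf u),\dots,h_s(\pi_s\mathbf u)\big),\qquad h(\mathbf u)=\Psi\big(\{\!\{h'(\mathbf u,v):v\in V\}\!\}\big).$$

Here $\mathrm{eq}(\mathbf u)$ records which coordinates are equal, each $\pi_j$ selects a fixed sequence of coordinates, and $\Phi,\Psi$ are arbitrary functions. The *order* is the largest $r$. The *cost* on $G$ is the number of tuples with a nonzero feature, summed over all tensors.

Every tuple GNN is deterministic and permutation equivariant. Messages are themselves tensors, so the cost counts both messages and stored representations. MPNNs, Subgraph MPNNs, I$^2$-GNNs and higher-order GNNs based on WL tests are tuple GNNs, with cost proportional to their usual number of messages.

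**Definition 2.2 (Approximate counting).** Let $0<\varepsilon<1$. A network $f$ *$\varepsilon$-counts $H$ at graph level* if $|f(G)-C(H,G)|\le\varepsilon\,C(H,G)$ for all $G$. It *$\varepsilon$-counts $H$ at node level* if $|f(i,G)-C(H,i,G)|\le\varepsilon\,C(H,i,G)$ for all $(i,G)$.

Node-level counting gives graph-level counting by sum pooling and rescaling. Because the error is relative, the output is zero exactly when the count is zero. Rounding recovers every count below $1/(2\varepsilon)$ exactly.

## 3 Counting cost of tuple GNNs

### 3.1 Exact counting and bounded order

We first record two limitations that follow quickly from known results.

**Proposition 3.1.**

1. A tuple GNN that computes $C(H,G)$ exactly has worst-case cost $\Omega(N^{\mathrm{hdtw}(H)+1})$.
2. There is $c>0$ such that, for infinitely many $k$, no tuple GNN of order at most $ck$ can $\varepsilon$-count $k$-cycles for any $\varepsilon<1$.

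Paths and cycles with $k$ nodes have hereditary treewidth $\Theta(k)$ (Curticapean et al., 2017). A scalable model for long cycles must therefore approximate. It must also use long tuples, while touching very few of them.

### 3.2 Approximate counting

The next two bounds hold for any order, width and depth, even if the network is chosen separately for each number of nodes.

**Theorem 3.2.** For every pattern $H$ and every $0<\varepsilon<1$ there is $c>0$ with the following property. For all sufficiently large $N$, every tuple GNN that $\varepsilon$-counts $H$ at graph level has cost at least $cN^{\mathrm{tw}(H)+1}$ on some $N$-node graph.

Since $\varepsilon$ may be close to 1, this covers approximation within any constant factor.

**Theorem 3.3.** For every tree $H$ other than a star there are $c,\varepsilon_0>0$ with the following property. If $\varepsilon<\varepsilon_0$ and $M\ge\varepsilon^{-2}$, every tuple GNN that $\varepsilon$-counts $H$ at graph level has cost at least $cM/\varepsilon$ on some graph of size at most $M$.

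The proofs are in Appendix A. We now construct a model that attains both bounds.

## 4 I$^\star$-GNNs

Attach a variable $x_v$ to each node, and give the walk $v_1,\dots,v_{t+1}$ the monomial $x_{v_1}\cdots x_{v_t}$. The sum over all walks with $t$ edges from $i$ to $j$ satisfies

$$W^{(1)}_{i,j}=x_i\,\mathbb 1_{j\in N(i)},\qquad W^{(t+1)}_{i,j}=\sum_{l\in N(j)}x_l\,W^{(t)}_{i,l}.\tag{1}$$

A Subgraph MPNN can evaluate (1) with all $x_v=1$. For $k\ge 3$, the $k$-cycles through $i$ correspond instead to the *multilinear* terms of $W^{(k)}_{i,i}$, that is, the terms without a repeated variable. We work with all recursions of this kind.

**Counting schemes.** A *counting scheme* of degree $k$ with $T$ layers assigns an arithmetic circuit to each graph. The gates of each layer are indexed by node tuples of a fixed length. They compute homogeneous polynomials of a fixed degree between $1$ and $k$. The first layer consists of the variables $x_v$, and every later layer has one of two types:

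- In a *sum layer*, each gate adds a possibly empty set of earlier gates of its own degree.
- In a *product layer*, each gate multiplies two earlier gates.

We require a tuple GNN that computes the indicator tensors of the gates and wires. Its cost $B(G)$ is the *cost of the scheme*. For a gate $g$, let $\mathrm{ml}(g)$ be the sum of the coefficients of its multilinear monomials.

An I$^\star$-GNN estimates $\mathrm{ml}(g)$ with two components. *Identifier selection* splits the terms at each gate into boundedly many groups and remembers a few nodes common to each group. This already gives a constant-factor estimate. *Sketches* then correct for collisions among the nodes that were left anonymous. The parameters are

$$\theta=\frac1{2k^3T},\qquad \delta=\frac1{\lceil 6kT5^k/\varepsilon\rceil}.$$

**Identifier selection.** The input is a family $\mathcal A$ of node sets of size at most $k$, with positive weights $\mu$. The weight of a subfamily is the sum of the weights of its members. The output is an *identifier set* $\kappa(A)\subseteq A$ for each $A\in\mathcal A$.

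Start with $\kappa(A)=\emptyset$. In phase $j=0,\dots,k-1$, do the following simultaneously for all sets $S$ of size $j$.

1. Let $\mathcal A_S^0$ consist of the sets $A$ with $\kappa(A)=S$.
2. For $r=0,\dots,k-1$, find the frequent nodes and set aside the members that contain them:
$$L_S^r=\big\{v\notin S:\ \mu(\{A\in\mathcal A_S^r:v\in A\})>\theta\,\mu(\mathcal A_S^r)\big\},\qquad \mathcal A_S^{r+1}=\{A\in\mathcal A_S^r:A\cap L_S^r=\emptyset\}.$$
3. Put $Z_S=\bigcup_rL_S^r$, and reset $\kappa(A)=S\cup(A\cap Z_S)$ for all $A\in\mathcal A_S^0$.

The procedure only compares sums with thresholds, so it never has to break a tie.

**Sketches.** Work in the algebra $\mathcal R=\mathbb R[x_v:v\in V]/(x_v^2:v\in V)$, in which terms with a repeated variable vanish. Put $y_v=x_v-1$, $x^A=\prod_{v\in A}x_v$ and $y^U=\prod_{v\in U}y_v$. Every $P\in\mathcal R$ has a unique expansion $P=\sum_UP[U]\,y^U$. Since $x^A=\sum_{U\subseteq A}y^U$, the number $P[U]$ is the total coefficient of the monomials $x^A$ with $A\supseteq U$. In particular, $P[\emptyset]$ is the sum of all these coefficients.

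A *sketch* is a sparse table of numbers $P[U]$. For $\tau>0$, the operation $\mathrm{trunc}_\tau$ deletes the entries of absolute value below $\tau$. We also define a sparse product:

$$P\odot_\tau Q=\sum_{I,J:\ |P[I]|\,\bar Q(J\setminus I)\ge\tau}P[I]\,Q[J]\,y^Iy^J,\qquad\text{where }\ \bar Q(D)=\sum_{J\supseteq D}|Q[J]|.\tag{2}$$

**Message passing.** Each gate $g$ holds a list of identifier sets $S$. Each of them has a weight $w_g(S)>0$ and a sketch $\hat Q_{g,S}$. The gate $x_v$ holds only the set $\{v\}$, with weight $1$ and sketch $1+y_v$. Any other gate $g$, of degree $p$, receives messages $m=(A_m,w_m,\hat Q_m)$ as follows.

- If $g$ is a sum, it receives $(S',w_{g'}(S'),\hat Q_{g',S'})$ for every summand $g'$ and every identifier set $S'$ of $g'$.
- If $g=g'g''$, it receives one message for every pair of **disjoint** identifier sets $S'$ of $g'$ and $S''$ of $g''$:
$$A_m=S'\cup S'',\qquad w_m=w_{g'}(S')\,w_{g''}(S''),\qquad \hat Q_m=\hat Q_{g',S'}\odot_{\delta5^pw_m}\hat Q_{g'',S''}.$$

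The gate runs identifier selection on the sets $A_m$, with weights $\mu_g(A)=\sum_{m:A_m=A}w_m$, and obtains a map $\kappa_g$. Its identifier sets are the values of $\kappa_g$, and

$$w_g(S)=\sum_{m:\,\kappa_g(A_m)=S}w_m,\qquad \hat Q_{g,S}=\mathrm{trunc}_{\delta5^pw_g(S)}\Big(\sum_{m:\,\kappa_g(A_m)=S}\hat Q_m\Big).\tag{3}$$

Finally, the readout at $g$ is

$$h_g=\sum_S\hat Q_{g,S}[\emptyset].\tag{4}$$

Our main theorem says that this model removes repeated nodes from any counting scheme, with an overhead that does not depend on the graph.

**Theorem 4.1.** Consider a counting scheme of degree $k\ge2$ with $T$ layers and cost $B(G)$, and let $0<\varepsilon<1$. The corresponding I$^\star$-GNN is a tuple GNN of cost at most $(kT)^{O(k)}\,\varepsilon^{-1}B(G)$. On every graph and at every gate,

$$|h_g-\mathrm{ml}(g)|\le\varepsilon\,\mathrm{ml}(g).$$

The guarantee holds even if the multilinear terms form a vanishing fraction of all terms, as happens for walks in graphs with hubs. Applying it to (1) gives the result on cycles.

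**Theorem 4.2.** For every $k\ge3$ and $0<\varepsilon<1$, an I$^\star$-GNN $\varepsilon$-counts $k$-cycles at node level with cost at most

$$k^{O(k)}\varepsilon^{-1}\sum_{i\in V}M_i\ \le\ k^{O(k)}\varepsilon^{-1}NM,$$

where $M_i$ is the size of the $\lfloor k/2\rfloor$-hop ego-network of $i$. Another I$^\star$-GNN does so with cost at most $k^{O(k)}\varepsilon^{-1}M^{2-1/\lceil k/2\rceil}$.

Up to a constant, $\sum_iM_i$ is the cost of one layer of a Subgraph MPNN on the same ego-networks. The method extends to all patterns.

**Theorem 4.3.** For every pattern $H$ with $k$ nodes and $0<\varepsilon<1$, an I$^\star$-GNN $\varepsilon$-counts $H$ at node level with cost at most $k^{O(k)}\varepsilon^{-1}N^{\mathrm{tw}(H)+1}$. If $H$ is a tree, cost $k^{O(k)}\varepsilon^{-1}M$ suffices.

Together with Theorem 3.2, this gives a **complete characterization**.

**Corollary 4.4.** For every pattern $H$ and fixed $0<\varepsilon<1$, the optimal worst-case cost of $\varepsilon$-counting $H$ with a tuple GNN is $\Theta(N^{\mathrm{tw}(H)+1})$, at both node level and graph level.

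The proofs are in Appendices B and C. The networks of Theorems 4.2 and 4.3 have order $O(k)$, matching Proposition 3.1(2). They use only sum pooling, integer arithmetic and comparisons. Their running time obeys the same bounds up to a factor polylogarithmic in $N/\varepsilon$.

## 5 Related Works

**GNNs that count substructures exactly.** The 2-FWL test counts cycles up to length 7 and no further (Fürer, 2017; Arvind et al., 2020). Hereditary treewidth determines the WL dimension of exact subgraph counting (Neuen, 2024; Lanzinger and Barceló, 2024), and Zhang et al. (2024) give analogous criteria for Subgraph GNNs. Models based on nested neighborhoods or enumerated paths target larger patterns, at a cost whose exponent grows with the pattern when degrees are unbounded (Tahmasebi et al., 2020; Paolino et al., 2024). Corollary 4.4 shows that ordinary treewidth takes over once any relative error is allowed.

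**Randomized GNNs.** Random node features (Abboud et al., 2021), branch node sampling (Huang et al., 2023) and random probing (Peltonen et al., 2026) give access to cycle information with equivariance in distribution. I$^\star$-GNNs have no failure probability and are exactly equivariant.

**Approximate subgraph counting.** Without equivariance, approximation for patterns of bounded treewidth is classical. It goes back to color-coding (Alon et al., 1995; Arvind and Raman, 2002; Alon et al., 2008) and its derandomization (Alon and Gutner, 2010). Recent work improves the dependence on $k$ (Koana, 2026; Panolan et al., 2026). The view through multilinear monomials is due to Koutis (2008).

The closest work to ours is that of Lokshtanov et al. (2021) on representative weight functions, which extend the representative families of Monien (1985). They too compress a weighted set family at each gate of a monotone circuit, while preserving the weight that avoids any small set. Lemma B.1 achieves such a guarantee equivariantly, by shrinking sets instead of choosing among them. The algorithms above have a better, single-exponential dependence on $k$ in their best forms, but they do not guarantee an isomorphism-invariant output. The bounds of Alon et al. (2008) and Lokshtanov et al. (2021) are quadratic in $1/\varepsilon$, while ours is linear. We know of no earlier equivariant approximation scheme for cycles whose exponent is independent of their length.

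**Sunflowers and sparse expansions.** Replacing many sets by a common core is the idea behind sunflowers (Erdős and Rado, 1960), the approximation method of Razborov (1985), and spread approximations (Kupavskii and Zakharov, 2024). Our sketches combine inclusion-exclusion for disjoint pairs (Björklund et al., 2009) with the idea of keeping the large coefficients of an expansion of small $\ell_1$ norm (Kushilevitz and Mansour, 1993).

**Symmetric computation.** Bounding the power of a model through orbit sizes and pebble games is standard for symmetric circuits (Anderson and Dawar, 2017; Dawar et al., 2025). Our lower bounds apply this principle to automorphisms of the input, which covers networks that choose their tuples adaptively. The base graphs for Theorem 3.2 come from Neuen (2024).

## 6 Conclusion

Adaptive identifiers let an equivariant GNN approximate the number of cycles of any fixed length at a constant multiple of the cost of counting walks. For general patterns, treewidth gives the optimal exponent.

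The results are theoretical. The factor $k^{O(k)}$ is large, and the networks are constructed rather than trained. The lower bounds concern tuple GNNs, so they do not exclude speedups by sampling or fast matrix multiplication. We leave open whether $k^{O(k)}$ can be reduced to the $2^{O(k)}$ of color-coding without losing equivariance.

## Appendix A. Counting cost of tuple GNNs

For $t\ge2$, write $G\equiv_tG'$ if $\mathrm{hom}(F,G)=\mathrm{hom}(F,G')$ for all graphs $F$ of treewidth less than $t$. We use three published facts.

**(F1)** $G\equiv_tG'$ holds exactly when the graphs agree on all sentences of $t$-variable counting logic, and exactly when Duplicator wins the bijective $t$-pebble game (Dvořák, 2010; Hella, 1996; see also Neuen, 2024, Theorem 4.2). The restrictions of the winning positions then form a nonempty family $\mathcal I$ of partial isomorphisms, each on at most $t$ nodes. This family is closed under restriction. For each $\sigma\in\mathcal I$ on fewer than $t$ nodes, there is a bijection $\beta:V(G)\to V(G')$ with $\sigma\cup\{v\mapsto\beta(v)\}\in\mathcal I$ for all $v$.

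**(F2)** If $\mathrm{tw}(H)\ge t\ge2$, there are graphs $X\equiv_tX'$ with $\mathrm{hom}(H,X)\ne\mathrm{hom}(H,X')$. If $\mathrm{hdtw}(H)\ge t\ge2$, the same holds with $\mathrm{inj}$ in place of $\mathrm{hom}$ (Neuen, 2024, Theorems 1.2, 1.3 and 5.1).

**(F3)** For some $c>0$ and infinitely many $k$, there are two $k$-node graphs that agree on counting logic with $\lfloor ck\rfloor$ variables, exactly one of which is Hamiltonian (Atserias et al., 2019).

Call a tuple *wide* if it contains more than $t$ distinct nodes.

**Lemma A.1.** Let $G\equiv_tG'$. A tuple GNN has the same graph-level output on $G$ and $G'$ in each of the following cases.

1. Its order is at most $t$.
2. Its cost on both graphs is less than $\Lambda$, and every wide tuple of either graph has at least $\Lambda$ images under that graph's automorphisms.

*Proof.* In both cases, every tensor vanishes at every wide tuple of both graphs. In case 1 there are no such tuples. In case 2, equivariance makes each tensor constant on orbits, so one nonzero wide entry would cost at least $\Lambda$.

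We show by induction over the tensors that $h_G(\mathbf u)=h_{G'}(\sigma\mathbf u)$ whenever $\sigma\in\mathcal I$ is defined on all entries of $\mathbf u$. This holds for the input tensors and is preserved by updates.

For a pooling of $h'$, restrict $\sigma$ to the entries of $\mathbf u$. If there are fewer than $t$ distinct entries, the bijection $\beta$ matches the two multisets by induction. If there are exactly $t$, then $\sigma$ matches the values $h'(\mathbf u,v)$ for the nodes $v$ that occur in $\mathbf u$. The other $N-t$ nodes give wide tuples and contribute zero on both sides. So the multisets agree in this case too.

The empty tuple gives the claim. ∎

The *blow-up* $X[n]$ replaces each node of $X$ by $n$ nonadjacent copies and each edge by a complete bipartite graph. We have $\mathrm{hom}(F,X[n])=n^{|V(F)|}\mathrm{hom}(F,X)$, so blow-ups preserve $\equiv_t$. Writing $(n)_s=n(n-1)\cdots(n-s+1)$, we also have

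$$\mathrm{inj}(H,X[n])=\sum_{\varphi:H\to X}\ \prod_{v\in V(X)}(n)_{|\varphi^{-1}(v)|}=\mathrm{hom}(H,X)\,n^k-\mathrm{col}(H,X)\,n^{k-1}+O(n^{k-2}).\tag{5}$$

The sum is over homomorphisms, and $\mathrm{col}(H,X)$ counts the pairs $(\varphi,\{b,c\})$ with $b\ne c$ and $\varphi(b)=\varphi(c)$.

**Lemma A.2.** Let $X\equiv_tX'$ have $s$ nodes each, let $N$ be large, and put $n=\lfloor N/(s+1)\rfloor$. Obtain $G,G'$ by padding $X[n],X'[n]$ to $N$ nodes with isolated nodes. A tuple GNN with different outputs on $G$ and $G'$ has cost at least $(n-t)^{t+1}=\Omega(N^{t+1})$ on one of them.

*Proof.* Homomorphism counts are multiplicative over the components of $F$. Padding affects only the single-node components, and affects them equally in both graphs. Hence $G\equiv_tG'$.

There are at least $n$ padding nodes. Thus both graphs are partitioned into classes of at least $n$ nodes, and every permutation within these classes is an automorphism. Any $t+1$ distinct nodes therefore have at least $(n-t)^{t+1}$ images. Apply Lemma A.1. ∎

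### A.1 Proof of Proposition 3.1

For part 1, let $t=\mathrm{hdtw}(H)$. If $t=1$, the adjacency matrix of the complete graph already has cost $\Omega(N^2)$. Otherwise, take $X,X'$ from the second statement of (F2). By (5), $\mathrm{inj}(H,X[n])-\mathrm{inj}(H,X'[n])$ is a polynomial in $n$. It is nonzero at $n=1$, and hence for all large $n$. Isolated nodes create no copies of $H$, so Lemma A.2 applies.

For part 2, take the graphs from (F3). A network that $\varepsilon$-counts $k$-cycles outputs zero on one and a positive number on the other. By Lemma A.1, its order exceeds $\lfloor ck\rfloor$. ∎

### A.2 Proof of Theorem 3.2

Let $t=\mathrm{tw}(H)$. The case $t=1$ again follows from the cost of the input. For $t\ge2$, (F2) gives $X_0\equiv_tX_0'$ with $\mathrm{hom}(H,X_0)>\mathrm{hom}(H,X_0')$.

Taking the $r$-th categorical power of a graph raises every homomorphism count into it to the power $r$. For large $r$, the powers $X,X'$ of $X_0,X_0'$ therefore satisfy $X\equiv_tX'$ and

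$$(1-\varepsilon)\,\mathrm{hom}(H,X)>(1+\varepsilon)\,\mathrm{hom}(H,X').$$

By (5), $(1-\varepsilon)\,\mathrm{inj}(H,X[n])>(1+\varepsilon)\,\mathrm{inj}(H,X'[n])$ for all large $n$. No output is then valid for both padded graphs, and Lemma A.2 applies. ∎

### A.3 Proof of Theorem 3.3

Let $X$ be two disjoint triangles and let $X'$ be a 6-cycle. Orient each of these cycles. A homomorphism from a rooted tree to either graph is specified by the image of the root and a step $\pm1$ on each edge. Hence $X\equiv_2X'$, and $\mathrm{hom}(H,X)=\mathrm{hom}(H,X')=3\cdot2^k$.

Two nodes of $H$ have the same image in $X$ exactly when the signed sum of the steps between them is divisible by 3. In $X'$, it must be divisible by 6. Since $H$ is not a star, it has two nodes at distance 3, and their signed sum can equal 3. Thus $\mathrm{col}(H,X)\ge\mathrm{col}(H,X')+1$. By (5), for large $n$,

$$\mathrm{inj}(H,X'[n])-\mathrm{inj}(H,X[n])\ge n^{k-1}/2,$$

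while both numbers are at most $3\cdot2^kn^k$.

Take $n=\lfloor1/(13\cdot2^k\varepsilon)\rfloor$, which is large when $\varepsilon_0$ is small. A common estimate with relative error $\varepsilon$ would bound the difference by $6\cdot2^k\varepsilon n^k<n^{k-1}/2$. So no common estimate exists.

Each blow-up has size $6n+6n^2\le\varepsilon^{-2}\le M$. Let $G$ and $G'$ consist of $s=\lfloor M/(6n+6n^2)\rfloor$ disjoint copies of $X[n]$ and $X'[n]$, respectively. Then $G\equiv_2G'$. Both counts are multiplied by $s$, so the network must distinguish these graphs.

Both graphs are vertex-transitive with $6sn$ nodes, and the $n$ copies of any node can be permuted freely. Three distinct nodes therefore have at least $6sn(n-2)^2=\Omega(M/\varepsilon)$ images. Lemma A.1 completes the proof. ∎

## Appendix B. Counting power of I$^\star$-GNNs

We first analyze identifier selection and then the sketches. For a gate $g$ of degree $p$ in layer $\ell$, put $\nu(g)=p\ell\le kT$. Every summand $g'$ of a sum gate satisfies $\nu(g')\le\nu(g)-1$. The factors of a product gate satisfy $\nu(g')+\nu(g'')\le\nu(g)-1$.

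**Lemma B.1 (Few identifier sets suffice).** Identifier selection produces at most $K=2(2k^2/\theta)^k$ distinct identifier sets. Moreover, with $\eta=2k^2\theta$, every $Y\subseteq V$ with $|Y|<k$ satisfies

$$\sum_{A:\ \kappa(A)\cap Y=\emptyset}\mu(A)\ \le\ (1+\eta)\sum_{A:\ A\cap Y=\emptyset}\mu(A).\tag{6}$$

*Proof.* Each member of $\mathcal A$ has at most $k$ nodes. Hence $|L_S^r|\le k/\theta$ and $|Z_S|\le z:=k^2/\theta$.

Let $n_j$ be the number of $j$-sets that ever occur as a value of $\kappa$. For $j\ge1$, each such set arises from a smaller one $S$ by adding a subset of $Z_S$. So $n_0\le1$ and $n_j\le\sum_{i<j}n_iz^{j-i}$. Induction gives $n_j\le(2z)^j$, and the total is at most $2(2z)^k=K$.

Now fix $Y$. Call $A$ *bad* if it meets $Y$ but its final identifier set $S$ does not. To prove (6), it suffices to bound the weight of the bad sets by $\eta$ times the weight of the sets avoiding $Y$.

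For a bad set we have $S\ne A$, so $|S|<k$. Identifier sets only grow, and a change in phase $j$ produces a set of size greater than $j$. Hence $A$ had identifier set $S$ at the start of phase $|S|$ and kept it. That is, $A\in\mathcal A_S^k$.

Fix a set $S$ disjoint from $Y$ with $|S|<k$. The $k$ sets $L_S^0,\dots,L_S^{k-1}$ are pairwise disjoint, because a node of $L_S^r$ lies in no member of a later family. Since $|Y|<k$, some $L_S^r$ is disjoint from $Y$.

For this $r$, the members of $\mathcal A_S^r$ that meet $Y$ have weight at most $k\theta\,\mu(\mathcal A_S^r)$. As $k\theta\le1/2$, the members that avoid $Y$ have weight at least $\mu(\mathcal A_S^r)/2$. Using $\mathcal A_S^k\subseteq\mathcal A_S^r\subseteq\mathcal A_S^0$, we obtain

$$\mu(\{A\text{ bad}:\kappa(A)=S\})\le2k\theta\;\mu(\{A\in\mathcal A_S^0:A\cap Y=\emptyset\}).$$

Each $A$ belongs to at most one family $\mathcal A_S^0$ in each of the $k$ phases. Summing over $S$ proves (6). ∎

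With our value of $\theta$, we have $\eta=1/(kT)$ and $K=2(4k^5T)^k$.

Let $P_g=\sum_Ac_g(A)x^A$ be the image in $\mathcal R$ of the polynomial computed at $g$. All $c_g(A)$ are nonnegative. Define

$$\mathrm{ml}_g(Y)=\sum_{A\cap Y=\emptyset}c_g(A),\qquad \omega_g(Y)=\sum_{S\cap Y=\emptyset}w_g(S).$$

For the analysis, let $Q_{g,S}$ and $Q_m$ be the elements of $\mathcal R$ obtained by running the network with exact products and no truncation. This does not change the identifier sets or the weights, which never depend on the sketches.

**Lemma B.2 (The weights give a constant-factor estimate).** Let $g$ have degree $p$.

1. For each identifier set $S$ of $g$, we have $|S|\le p$. The element $Q_{g,S}$ is a nonnegative combination of monomials $x^A$ with $A\supseteq S$ and $|A|=p$, and its coefficient sum is at most $w_g(S)$.
2. $\sum_SQ_{g,S}=P_g$.
3. If $|Y|\le k-p$, then $\omega_g(Y)\le(1+\eta)^{\nu(g)}\mathrm{ml}_g(Y)$.

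In particular, $\mathrm{ml}(g)\le\sum_Sw_g(S)\le e\cdot\mathrm{ml}(g)$.

*Proof.* We use induction over the layers. All three claims hold at the gates $x_v$.

For claim 1, each message has the stated properties with $A_m,w_m,Q_m$ in place of $S,w_g(S),Q_{g,S}$. At a product gate, this holds because multiplication in $\mathcal R$ only discards terms of the ordinary product. The claim follows because $\kappa_g(A_m)\subseteq A_m$.

Claim 2 is immediate at a sum gate. At a product gate, a pair with $S'\cap S''\ne\emptyset$ has $Q_{g',S'}Q_{g'',S''}=0$ by claim 1. Omitting these pairs therefore does not change the sum.

For claim 3, note that $|Y|<k$. By Lemma B.1, it suffices to prove

$$\sum_{A\cap Y=\emptyset}\mu_g(A)\le(1+\eta)^{\nu(g)-1}\mathrm{ml}_g(Y).$$

At a sum gate, add the inequalities for the summands. At a product gate $g=g'g''$, let the factors have degrees $p',p''$, and put $\gamma'=(1+\eta)^{\nu(g')}$ and $\gamma''=(1+\eta)^{\nu(g'')}$. Then

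$$\begin{aligned}
\sum_{A\cap Y=\emptyset}\mu_g(A)
&=\sum_{S'\cap Y=\emptyset}w_{g'}(S')\,\omega_{g''}(Y\cup S')\\
&\le\gamma''\sum_{S'\cap Y=\emptyset}w_{g'}(S')\,\mathrm{ml}_{g''}(Y\cup S')\\
&=\gamma''\sum_{A''\cap Y=\emptyset}c_{g''}(A'')\,\omega_{g'}(Y\cup A'')\\
&\le\gamma'\gamma''\sum_{A''\cap Y=\emptyset}c_{g''}(A'')\,\mathrm{ml}_{g'}(Y\cup A'')
=\gamma'\gamma''\,\mathrm{ml}_g(Y).
\end{aligned}$$

The third line exchanges the two sums over $S'$ and $A''$. The induction hypothesis applies because $|Y\cup S'|\le k-p''$ and $|Y\cup A''|\le k-p'$. Since $\gamma'\gamma''\le(1+\eta)^{\nu(g)-1}$, claim 3 follows.

The final lower bound follows from claims 1 and 2. The upper bound is claim 3 with $Y=\emptyset$, since $(1+\eta)^{kT}\le e$. ∎

To control the sketches, we use two norms on $\mathcal R$:

$$\|P\|=\sum_U4^{|U|}|P[U]|,\qquad \|P\|_\ast=\max_U4^{-|U|}|P[U]|.$$

**Lemma B.3 (Sparse arithmetic).** Let $P,Q\in\mathcal R$ and $\tau>0$.

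1. $\|PQ\|\le\|P\|\,\|Q\|$ and $\|PQ\|_\ast\le\|P\|_\ast\|Q\|$.
2. The element $\mathrm{trunc}_\tau P$ has at most $\|P\|/\tau$ nonzero entries. It satisfies $\|\mathrm{trunc}_\tau P\|\le\|P\|$ and $\|P-\mathrm{trunc}_\tau P\|_\ast\le\tau$.
3. The sum (2) ranges over at most $\|P\|\,\|Q\|/\tau$ pairs. It satisfies $\|P\odot_\tau Q\|\le\|P\|\,\|Q\|$ and $\|PQ-P\odot_\tau Q\|_\ast\le\tau$.

*Proof.* The relation $x_v^2=0$ gives $y_v^2=-1-2y_v$. Hence

$$y^Iy^J=(-1)^{|I\cap J|}\sum_{D\subseteq I\cap J}2^{|D|}\,y^{(I\triangle J)\cup D}.\tag{7}$$

It follows that $\|y^Iy^J\|=4^{|I\triangle J|}9^{|I\cap J|}\le4^{|I|+|J|}$. The triangle inequality now bounds both $\|PQ\|$ and $\|P\odot_\tau Q\|$ by $\|P\|\,\|Q\|$.

Equation (7) also gives $(PR)[\emptyset]=\sum_U(-1)^{|U|}P[U]R[U]$ for every $R\in\mathcal R$. Therefore

$$\|P\|_\ast=\max_{\|R\|\le1}|(PR)[\emptyset]|.$$

For $\|R\|\le1$ we get $|(PQR)[\emptyset]|\le\|P\|_\ast\|QR\|\le\|P\|_\ast\|Q\|$. This proves part 1. Part 2 is immediate from the definitions.

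For part 3, a pair $(I,J)$ is determined by $I$, by $D=J\setminus I$, and by the subset $I\cap J$ of $I$. The number of pairs in (2) is thus at most

$$\sum_{I,D:\ |P[I]|\bar Q(D)\ge\tau}2^{|I|}\ \le\ \frac1\tau\sum_I2^{|I|}|P[I]|\sum_D\bar Q(D)\ \le\ \frac{\|P\|\,\|Q\|}\tau,\tag{8}$$

where we used $\sum_D\bar Q(D)=\sum_J2^{|J|}|Q[J]|$.

It remains to bound the error. Fix $U$, and consider the omitted pairs with $P[I]Q[J]\ne0$. By (7), such a pair contributes to $y^U$ only if $I\triangle J\subseteq U\subseteq I\cup J$. In that case the sets

$$U_1=I\setminus J,\qquad U_2=J\setminus I,\qquad U_3=U\cap I\cap J$$

partition $U$, and the contribution has absolute value $2^{|U_3|}|P[I]Q[J]|$.

Fix this partition. Then $J\supseteq U_2$ determines $I=(J\setminus U_2)\cup U_1$. Since the pair was omitted and $\bar Q(U_2)>0$, we have $|P[I]|<\tau/\bar Q(U_2)$. All these pairs together contribute at most

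$$2^{|U_3|}\frac{\tau}{\bar Q(U_2)}\sum_{J\supseteq U_2}|Q[J]|=2^{|U_3|}\tau.$$

Summing over the ordered partitions of $U$ gives $(1+1+2)^{|U|}\tau=4^{|U|}\tau$, as required. ∎

**Lemma B.4 (Error of the sketches).** For every gate $g$ of degree $p$ and each of its identifier sets $S$,

$$\|\hat Q_{g,S}\|\le5^pw_g(S),\qquad \|\hat Q_{g,S}-Q_{g,S}\|_\ast\le2\nu(g)\,\delta\,5^pw_g(S).$$

The sketch has at most $1/\delta$ nonzero entries, all on sets of size at most $p$.

*Proof.* Since $\|x^A\|=5^{|A|}$, Lemma B.2(1) gives $\|Q_{g,S}\|\le5^pw_g(S)$. The lemma holds at the gates $x_v$. For any other gate, we claim that every message satisfies

$$\|\hat Q_m\|\le5^pw_m,\qquad\|\hat Q_m-Q_m\|_\ast\le(2\nu(g)-1)\,\delta\,5^pw_m.\tag{9}$$

At a sum gate, this follows from the induction hypothesis. At a product gate, abbreviate the two exact factors by $Q',Q''$ and their sketches by $\hat Q',\hat Q''$. Lemma B.3(1) gives

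$$\|\hat Q'\hat Q''-Q'Q''\|_\ast\le\|\hat Q'-Q'\|_\ast\|\hat Q''\|+\|Q'\|\,\|\hat Q''-Q''\|_\ast\le2(\nu(g)-1)\,\delta\,5^pw_m.$$

By Lemma B.3(3), the sparse product has norm at most $5^pw_m$ and adds an error of at most $\delta5^pw_m$. This proves (9).

Sum (9) over the messages assigned to $S$. By Lemma B.3(2), the truncation in (3) does not increase the norm, adds an error of at most $\delta5^pw_g(S)$, and leaves at most $1/\delta$ entries. The bound on the set sizes follows from (7). ∎

### B.1 Proof of Theorem 4.1

By Lemma B.2(2), $\mathrm{ml}(g)=\sum_SQ_{g,S}[\emptyset]$. Lemmas B.4 and B.2 then give

$$|h_g-\mathrm{ml}(g)|\le\sum_S\|\hat Q_{g,S}-Q_{g,S}\|_\ast\le2kT\delta5^k\sum_Sw_g(S)\le2e\,kT\delta5^k\,\mathrm{ml}(g)\le\varepsilon\,\mathrm{ml}(g).$$

We next count the values that the network computes. The scheme has at most $B(G)$ gates and wires, and each gate has at most $K$ identifier sets. There are therefore at most $K^2B(G)$ messages.

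Identifier selection has $k^2$ rounds, and each round uses $O(k)$ values per message. Each stored sketch has at most $1/\delta$ entries, and its table $\bar Q$ is a sum of at most $2^k/\delta$ terms. By Lemmas B.3(3) and B.4, each sparse product uses at most $1/\delta$ pairs. By (7), each pair expands into at most $2^k$ terms. The total number of values and summands is thus

$$2^{O(k)}K^2\delta^{-1}B(G)=(kT)^{O(k)}\varepsilon^{-1}B(G).$$

Appendix C shows that expressing this computation as a tuple GNN preserves a bound of this form. ∎

### B.2 Proof of Theorem 4.2

For $k\ge3$, the multilinear terms of $W^{(k)}_{i,i}$ correspond to the two orientations of each $k$-cycle through $i$. By Theorem 4.1, it suffices to give schemes with $T=O(k)$ layers that compute $W^{(k)}_{i,i}$ for all $i$. The network then halves the readout.

**Ego-networks.** A closed walk with $k$ edges stays within $\lfloor k/2\rfloor$ hops of its start. So we may evaluate (1) inside the ego-network of $i$, using one product layer and one sum layer per step. The ego-networks themselves are found by $\lfloor k/2\rfloor$ rounds of propagation from each root, along edges inside them. The scheme has cost $O(k\sum_iM_i)$.

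**Degree splitting.** We use the split into high and low degrees of Alon et al. (1997). Put $q=\lceil k/2\rceil$ and $\Delta=M^{1/q}$. Call a node *high* if its degree exceeds $\Delta$, and *low* otherwise. Pooling computes this classification, and there are at most $2M/\Delta$ high nodes. We build three families of gates.

- For each high $u$, compute $W^{(t)}_{u,j}$ by (1), for all $j$ and all $t\le k$.
- For each high $u$ and low $j$, let $D^{(t)}_{j,u}$ sum the walks with $t$ edges from $j$ to $u$ whose first $t$ nodes are low. These satisfy $D^{(1)}_{j,u}=x_j\mathbb 1_{j\in N(u)}$ and $D^{(t+1)}_{j,u}=x_j\sum_{l\in N(j),\,l\text{ low}}D^{(t)}_{l,u}$. Compute them for $t<k$.
- For $t\le q$, compute the polynomials $\widetilde W^{(t)}_{i,j}$ given by (1) on the subgraph induced by the low nodes. Create gates only for pairs joined by a walk with $t$ edges in that subgraph.

The first two families have cost $O(kM^2/\Delta)$. In each step of the third, the numbers of gates and wires are bounded by a constant times the number of walks involved, which is at most $2M\Delta^{q-1}$. Their indicator tensors are obtained by the same propagation. Both costs are $O(kM^{2-1/q})$.

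For high $i$, we already have $W^{(k)}_{i,i}$. For low $i$, split a closed walk after $q$ edges if all its nodes are low, and at its first high node otherwise. Concatenating walks multiplies their monomials, so

$$W^{(k)}_{i,i}=\sum_j\widetilde W^{(q)}_{i,j}\,\widetilde W^{(k-q)}_{j,i}+\sum_{u\text{ high}}\sum_{t=1}^{k-1}D^{(t)}_{i,u}\,W^{(k-t)}_{u,i}.$$

In the first sum we keep only the pairs for which both gates exist. This adds $O(k)$ layers within the same cost bound. ∎

### B.3 Proof of Theorem 4.3

We use the standard elimination recursion for homomorphisms. Let $t=\mathrm{tw}(H)$. Choose a chordal supergraph $H'$ on the same nodes with clique number $t+1$. Choose a perfect elimination ordering of $H'$ that ends at the root $a$. Such an ordering exists because every chordal graph with at least two nodes has two simplicial nodes.

Let $\Gamma(b)$ be the set of later neighbors of $b$ in $H'$. It is a clique of size at most $t$. For $b\ne a$ it is nonempty, since deleting a simplicial node preserves connectivity. Declare its earliest node to be the parent of $b$. Every child $c$ of $b$ then satisfies $\Gamma(c)\subseteq\{b\}\cup\Gamma(b)$.

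For $b\ne a$ and $\varphi:\Gamma(b)\to V$, define

$$P_{b,\varphi}=\sum_v\ x_v\prod_{c\text{ child of }b}P_{c,\,(\varphi\cup\{b\mapsto v\})|_{\Gamma(c)}}.$$

Here $v$ ranges over the nodes adjacent to $\varphi(b')$ for every $b'\in\Gamma(b)$ that is a neighbor of $b$ in $H$. At the root, put

$$P_{a,i}=x_i\prod_{c\text{ child of }a}P_{c,\{a\mapsto i\}}.$$

Unfolding the recursion chooses one image for each node of $H$ and checks each edge at its earlier endpoint. Hence $P_{a,i}$ is the sum of $\prod_bx_{\psi(b)}$ over the homomorphisms $\psi$ with $\psi(a)=i$. Its multilinear terms correspond to the injective ones.

This scheme has $O(k)$ layers and cost $O(kN^{t+1})$. If $H$ is a tree, take $H'=H$. Each product then depends only on $v$, and each sum layer has one wire per directed edge of $G$. The cost in this case is $O(kM)$.

Apply Theorem 4.1 and divide by the number of automorphisms of $H$ that fix $a$. ∎

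## Appendix C. Discussion on complexity

**Realization as a tuple GNN.** Every value and summand counted in Appendix B.1 is indexed by a bounded number of gates and a bounded number of node sets of size at most $k$. For example, the weight of a node $v$ in $\mathcal A_S^r$ is a sum of terms indexed by $(g,A,S,\{v\})$. A term of a sparse product is indexed by its gates and $(S',S'',I,J,U)$.

Store a set of size $s$ under all its $s!$ orderings, with a separate tensor for each combination of layers and set sizes. This multiplies the number of nonzero entries by at most $(k!)^{O(1)}$. The operations of Section 4 are then of three kinds.

- Unions, differences, containment and disjointness of the index sets are read from $\mathrm{eq}(\mathbf u)$. Intersections with $L_S^r$ or $Z_S$ are found by looking up each coordinate in an indicator tensor.
- Arithmetic and comparisons on values that have been looked up are updates. Each update returns zero unless its indices describe one of the counted values or summands.
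- A sum over a set of size $s$ consists of a reordering of coordinates, $s$ sum poolings and an exact division by $s!$. A sum over gates consists of a reordering and sum poolings. Sum pooling never increases the number of nonzero entries.

For the schemes in Appendix B, gates are indexed by $O(k)$ nodes, so each sum takes $O(k)$ poolings. For a general scheme of order $r$, it takes $O(k+r)$ poolings, and the constant in Theorem 4.1 includes this factor. The resulting network has order $O(k+r)$. Its number of tensors does not depend on $G$ or $\varepsilon$.

**Running time.** The upper bounds do not rely on finding the nonzero entries for free. For the schemes in Appendix B, the gates and wires can be listed directly within the stated bounds. Messages are generated from the lists at the incoming gates, and sums and lookups are handled by sorting.

To list the pairs in (2), sort the sets $D$ with $\bar Q(D)>0$ by decreasing $\bar Q(D)$. For each $I$ with $P[I]\ne0$, scan this list until the threshold fails. For each scanned $D$ disjoint from $I$, try all subsets of $I$ as $I\cap J$. Inequality (8) bounds the number of trials.

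In these schemes every gate satisfies $\mathrm{ml}(g)\le N^k$. By Lemmas B.2 and B.4, all weights and sketch entries are integers with $O(k\log(2N))$ bits. Since $1/\theta$ and $1/\delta$ are integers, every threshold test is an exact integer comparison. The running time is therefore within a factor polynomial in $k$ and $\log(2N/\varepsilon)$ of the stated cost bound. The order used for sorting has no effect on the output.
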